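\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}{\mathrm{BR}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\title{Classification by Information Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian strategic classification, a learner with a fixed classifier announces a set of classifiers that contains it. Agents condition their prior on this set and then change their features at a cost. The optimal announcement was known for thresholds on the line under uniform priors, and it was left open what an announcement can do for groups that hold different priors.

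We show that in higher dimensions the announcement can do the work of the classifier. For linear classifiers in $\R^d$ with $d\ge2$, and groups with distinct continuous priors, we characterize exactly the outcomes of public announcements that reveal the classifier to arbitrarily high precision. Among rejected agents who can afford to reach the decision boundary, these are the outcomes available to a decision maker who sees each agent's group and \emph{true} features and may apply \emph{any} rule. The only restriction is that the distance to the boundary is seen with a relative error of order $1/d$, whose law we identify.

It follows that, without changing the classifier, the learner can label all but an $O(1/d)$ mass of these agents correctly, in all groups at once, under mild regularity conditions. This rate is tight. For one group and a monotone ground truth, the loss is zero already in the plane. For Gaussian populations in high dimension and ground truths given by small circuits, a near-optimal announcement can be found in polynomial time. The same power can be used to discriminate: one truthful public message can admit the agents of one group and exclude identical agents of another.
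\end{abstract}

\section{Introduction}

People who are scored by an algorithm adapt to what they believe about it. A borrower who thinks that a lender counts credit lines will open one, and an applicant who expects a coding test will practice for it. Institutions influence these beliefs when they describe their rules. They are expected to tell the truth, but they have wide freedom over which truths to tell.

\citet{cohen} model this freedom in their \emph{Bayesian strategic classification} game. A learner has deployed a classifier $h$ and publishes a set $H$ that contains it. Each agent conditions her prior on $H$ and moves to the point that maximizes her chance of acceptance minus her cost. They show that a partial release can be more accurate than a full one. For thresholds on the real line, they find the optimal release under uniform priors and prove NP-hardness for arbitrary discrete priors. They end by asking whether information release can reduce disparities, without giving up accuracy, among groups that differ in both costs and priors.

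On the line, best responses preserve the order of the agents, so a release can only move a cutoff. It is natural to expect something similar in general. The classifier is fixed, it does not see anyone's original features or group, and everyone receives the same true message. We ask: \emph{which decisions can a learner bring about by information release alone?}

The answer in high dimension is nearly all of them. An agent who travels to a hyperplane also chooses where on it to land. Small uncertainties about the classifier can make this choice reveal her starting point and her prior. Still smaller ones then determine whether she stops just before the boundary or just after it. This remains possible when the release specifies the parameters of $h$ to any prescribed number of digits.

\paragraph{Summary of contributions:}
\begin{itemize}
\item We characterize the outcomes of arbitrarily precise releases in every dimension $d\ge2$, for any number of groups with distinct priors and arbitrary cost multipliers (Theorem~\ref{thm:main}). Call an agent \emph{reachable} if $h$ rejects her but she can afford to pass. The learner can treat reachable agents exactly as if it observed their groups and true features, with their distance to the boundary multiplied by a random factor $\Xi\ge1$ that satisfies $\Pr[\Xi\ge r]=r^{-(d-1)}$.
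\item We solve the learner's problem up to $O(1/d)$ for any ground truth that changes value a bounded number of times along each line (Theorem~\ref{thm:rate}). The optimum is then the accuracy of labeling every reachable agent correctly, whatever the priors are. In the worst case no release, precise or not, avoids a loss of order $1/d$.
\item For one group and a monotone ground truth, we give the exact optimum in every dimension $d\ge2$ (Theorem~\ref{thm:monotone}).
\item For Gaussian populations, and ground truths given by circuits that are small relative to $d$, we compute a near-optimal release in polynomial time (Theorem~\ref{thm:efficient}). It also works for agents who optimize only to inverse polynomial accuracy.
\item We answer the fairness question of \citet{cohen} for linear classifiers (Theorem~\ref{thm:fair}). Up to $O(1/d)$, one public release reproduces the group-wise error probabilities of any group-aware rule applied to the reachable agents.
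\end{itemize}

\paragraph{Related Work.}
Strategic classification goes back to \citet{bruckner} and \citet{hardt}, whose agents know the classifier. \citet{hu} and \citet{milli} study groups with unequal costs in that setting. Imperfect knowledge is modeled through noise by \citet{jagadeesan}, and through samples by \citet{ghalme} and \citet{bechavod}; the last of these allows groups to be informed differently. Our model is that of \citet{cohen}, which is the closest earlier work. \citet{hikri} also let the learner publish a set of classifiers. They treat it as an ambiguity set and learn it together with the classifier, whereas our classifier is fixed.

In Bayesian persuasion \citep{kamenica}, a sender commits to a signaling scheme. \citet{alonso} allow the sender and the receiver to hold different priors, and \citet{harris} apply persuasion to algorithmic recourse. Conditioning on an event in a rich enough space can produce any posterior with bounded likelihood ratio \citep{diaconis}, and Lemma~\ref{lem:realize} contains a version of this fact. Our question is what \emph{behavior} those posteriors can produce across a whole population.

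The proofs use several classical ideas: screening by menus \citep{mussa}, the quadratic scoring rule \citep{brier}, the midpoint construction of \citet{takagi}, and the expansion of polynomials in ridge functions \citep{lin}. Lemma~\ref{lem:contraction} is a known type of volume estimate for optimal transport rays. We prove it by the cone approximation used by \citet{bianchini} and \citet{caravenna}.

\section{Model}\label{sec:model}

Agents have features in $\R^d$, where $d\ge2$, and belong to groups $g\in\{1,\dots,m\}$. Group $g$ has a feature distribution $D_g$ with a density, a measurable ground truth $f_g:\R^d\to\{0,1\}$, and a prior $\pi_g$ over linear classifiers, that is, indicators of closed halfspaces. Its members pay $\lambda_g\|z-x\|$ to move from $x$ to $z$, where $\lambda_g>0$ and $\|\cdot\|$ is a norm. The learner uses a fixed linear classifier $h$. We drop the subscript $g$ when $m=1$, which is the game of \citet{cohen}.

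\begin{definition}[Information Release Game]
The game has two steps.
\begin{enumerate}
\item The learner publishes a \emph{release}: a set $H$ of classifiers with $h\in H$ and $\pi_g(H)>0$ for all $g$.
\item An agent $x$ of group $g$ moves to a point $\br_g(x,H)$ that maximizes
\[
\Pr_{h'\sim\pi_g|_H}[h'(z)=1]-\lambda_g\|z-x\|
\]
over $z$. Ties are broken measurably in favor of a cheapest maximizer.
\end{enumerate}
The learner's accuracy on group $g$ is $U_g(H)=\Pr_{x\sim D_g}[h(\br_g(x,H))=f_g(x)]$.
\end{definition}

We call any distribution over classifiers a \emph{belief}. Under a belief, the probability $p(z)$ that $z$ is accepted is upper semicontinuous. Maximizers therefore exist, and they lie within distance $1/\lambda_g$ of $x$.

\begin{example}[Order Reversal]\label{ex:reversal}
In the plane with Euclidean cost, let $h(z)=\one[z_2+z_1/100\ge1/1000]$. Suppose the posterior puts weight $0.92$ on $\one[z_2\ge0]$, weight $0.08$ on $\one[z_1\ge0.3]$, and negligible weight on $h$. The agent $(0,-0.4)$ gets utility $0.52$ at $(0,0)$ and $0.50$ at $(0.3,0)$. She chooses the first point and is rejected. The weaker agent $(0,-0.72)$ gets $0.20$ and $0.22$, so she chooses the second point and is accepted. The reason is that a sideways detour adds less to a long trip than to a short one.
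\end{example}

\paragraph{Coordinates and Costs.}
We take the norm to be strictly convex and put $n=d-1$. The \emph{height} of a point is its signed distance to the boundary of $h$, and its \emph{depth} is the negative of its height. Let $e$ be the unique unit vector that raises the height by $1$. We use affine coordinates $(y,t)\in\R^n\times\R$ in which $t$ is the height and $e=(0,1)$. Thus $h(y,t)=\one[t\ge0]$, and $\|(y,t)\|\ge|t|$ with equality only if $y=0$. The \emph{reachable} agents of group $g$ form the slab
\[
\Sigma_g=\{(y,-s):0<s<1/\lambda_g\}.
\]
Deeper agents are rejected under every release.

\begin{assumption}[Curved Costs]\label{as:cost}
The function $y\mapsto\|(y,1)\|$ is $C^2$ near $0$, with positive definite Hessian at $0$.
\end{assumption}

This holds for the Euclidean norm. It also holds for every $p$-norm with $1<p<\infty$ if the weights of $h$ are nonzero. We choose the coordinates $y$ so that the Hessian is the identity, and write $|y|$ for Euclidean length in these coordinates. By homogeneity, uniformly for $s$ in compact subsets of $(0,\infty)$,
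\begin{equation}\label{eq:curved}
\nabla_y\|(y,s)\|=y/s+o(|y|)\quad\text{and}\quad\partial_s\|(y,s)\|=1+o(1)\qquad\text{as }y\to0.
\end{equation}

\paragraph{Priors.}
We identify the classifier $h_{a,b}(y,t)=\one[t\ge a\cdot y+b]$ with the point $(a,b)\in\R^n\times\R$, so that $h$ is the origin.

\begin{assumption}[Distinct Continuous Priors]\label{as:prior}
In a neighborhood of $h$, each $\pi_g$ has a continuous positive density. Let $\rho_g$ be this density divided by its value at $h$. For $g\ne g'$, we have $\rho_g\ne\rho_{g'}$ almost everywhere in the neighborhood.
\end{assumption}

The last condition is empty for one group. For analytic densities it says only that no two are proportional near $h$. Some such condition is needed, since groups with equal priors and costs behave identically. Both assumptions are in force throughout.

\paragraph{Precise Releases.}
A \emph{profile} is a tuple of measurable functions $\alpha_g:\Sigma_g\to[0,1]$. We read $\alpha_g(x)$ as the fraction of the agents of group $g$ near $x$ who are accepted. Profiles \emph{converge weakly} if their integrals against every integrable function converge.

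\begin{definition}[Implementable Profiles]
A profile is \emph{implementable by precise releases} if there are releases $H_j$, with diameters tending to $0$, such that $h(\br_g(\cdot,H_j))$ converges weakly to $\alpha_g$ on $\Sigma_g$ for every $g$.
\end{definition}

Along such a sequence, an agent of positive height eventually believes that she passes for sure, so she stays where she is and is accepted. Hence, for all $D_g$ and $f_g$, the error probabilities converge to those of the randomized rule that equals $\alpha_g$ on $\Sigma_g$ and $h$ elsewhere. Revealing $h$ exactly would give $\alpha_g\equiv1$.

\section{The Agents' Response to Precise Releases}\label{sec:main}

In this section we prove our main result. Let $\Xi\ge1$ be a random variable with $\Pr[\Xi\ge r]=r^{-n}$ for $r\ge1$, independent of everything else. The \emph{blurred features} of an agent $x=(y,-s)$ are $\tilde x=(y,-\Xi s)$.

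\begin{theorem}[Characterization]\label{thm:main}
A profile $(\alpha_g)$ is implementable by precise releases if and only if there are measurable rules $\phi_g:\R^d\to[0,1]$ such that
\begin{equation}\label{eq:char}
\alpha_g(x)=\E[\phi_g(\tilde x)]\qquad\text{for every $g$ and almost every }x\in\Sigma_g.
\end{equation}
Each release can be taken to be a finite union of balls, one of them centered at $h$.
\end{theorem}

Subsection~\ref{sub:limits} proves necessity. For sufficiency, Subsection~\ref{sub:beliefs} reduces the design of releases to the design of beliefs. Subsection~\ref{sub:features} makes an agent's landing point reveal her blurred features, and Subsection~\ref{sub:groups} sorts the groups at each landing point. Subsection~\ref{sub:together} combines these steps.

\subsection{Limits on Information Release}\label{sub:limits}

An agent who lies on another agent's path goes to the same destination. Paths can converge, but no faster than the rays of a cone.

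\begin{lemma}\label{lem:contraction}
Fix a group and any release. The following holds for almost every $s_2>0$ and all $0\le\beta<s_1<s_2$. Let $E$ be a measurable set of agents at depth $s_2$ whose best responses have height at least $-\beta$. Let $T(x)$ be the point at depth $s_1$ on the segment from $x$ to $\br(x)$. Then $\br(T(x))=\br(x)$ for $x\in E$, and the inner $n$-dimensional volume of $T(E)$ is at least
\[
\Big(\frac{s_1-\beta}{s_2-\beta}\Big)^{n}\vol_n(E).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Let $V(x)$ be the optimal utility of agent $x$. It is $\lambda$-Lipschitz, and it increases at rate $\lambda$ along the segment from $x$ to $z=\br(x)$. In particular, $z$ is a maximizer for $T(x)$. Any maximizer $z'$ for $T(x)$ is also one for $x$, with equality in the triangle inequality for $x,T(x),z'$. By strict convexity, $z'$ lies on the same ray, at or beyond $T(x)$. The tie-breaking rule gives $\br(T(x))=z$.

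By the theorems of Rademacher and Fubini, for almost every $s_2$ the function $V$ is differentiable at almost every point of depth $s_2$. By inner regularity, we may assume that $E$ is a compact set of such points. Let $w(x)$ be the point at depth $\beta$ on the segment of $x$, and let $\Pi$ be a closed cube in that hyperplane containing all these points. Then $w(x)$ maximizes $V(w)-\lambda\|w-x\|$ over $\Pi$, with value $V(x)$. Every maximizer $w$ satisfies $\nabla V(x)\cdot(w-x)=\lambda\|w-x\|$. By strict convexity only one direction does so, and hence the maximizer is unique. It follows that $w$ and $T$ are continuous on $E$.

Take finite ordered grids that become dense in $\Pi$. Let $w_j(x)$ be the first maximizer in the $j$th grid, and let $T_j(x)$ be the point at depth $s_1$ between $x$ and $w_j(x)$. By uniqueness and compactness, $T_j\to T$ uniformly on $E$.

Moving toward $w_j(x)$ improves that option at least as much as any other, so $w_j(T_j(x))=w_j(x)$. The level sets of $w_j$ therefore have disjoint images under $T_j$. On each of them, $T_j$ is a homothety of ratio $(s_1-\beta)/(s_2-\beta)$. So $T_j(E)$ has exactly the volume in the statement. Every neighborhood of the compact set $T(E)$ contains $T_j(E)$ for large $j$, which proves the bound.
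\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, necessity]
Fix a group, a compact subset of its slab, and an implementing sequence $H_j$. On the bounded region accessible to these agents, the perceived probability of acceptance is $1$ above height $\beta_j$ and $0$ below height $-\beta_j$, for some $\beta_j\to0$. For large $j$, the agent $(y,-s)$ therefore reaches height at least $-\beta_j$ and travels at most $s+\beta_j$. By strict convexity, her best response tends to $(y,0)$, uniformly over the compact set.

Let $A_j$ be the indicator of acceptance, and let $Y\subset\R^n$ be a box. Apply Lemma~\ref{lem:contraction} to the accepted agents at depth $s_2$ with $y\in Y$. This gives
\[
s_1^{-n}\int_YA_j(y,-s_1)\,dy\ \ge\ s_2^{-n}\int_YA_j(y,-s_2)\,dy-o(1),
\]
uniformly for almost all $s_1<s_2$ in a compact subinterval of $(0,1/\lambda)$. Average $s_1$ and $s_2$ over two disjoint intervals and let $j\to\infty$. We obtain $\partial_s(s^{-n}\alpha)\le0$ in the sense of distributions. The same argument for the rejected agents gives $\partial_s(s^{-n}(1-\alpha))\le0$.

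These two derivatives sum to $-ns^{-n-1}$. Hence $\partial_s(s^{-n}\alpha)=-ns^{-n-1}\phi$ for a measurable $\phi$ with values in $[0,1]$. In particular, after a change on a null set, $\alpha(y,-s)$ is locally Lipschitz in $s$ and has a limit as $s\uparrow1/\lambda$. Define $\phi(y,-s)$ to be this limit for $s\ge1/\lambda$. Integrating,
\[
\alpha(y,-s)=s^n\int_s^\infty\phi(y,-r)\,nr^{-n-1}\,dr=\E[\phi(y,-\Xi s)].\qedhere
\]
\end{proof}

\subsection{From Beliefs to Truthful Releases}\label{sub:beliefs}

For a nonzero finite measure $\nu$ on parameters $(a,b)$, let $\nu_g$ denote the belief proportional to $\rho_g\,d\nu$. The next lemma allows the learner to choose $\nu$ freely, although it must be the same for all groups. Its proof is in Appendix~\ref{app:a}.

\begin{lemma}\label{lem:realize}
\begin{enumerate}
\item If beliefs $\mu_j$ on $\R^n\times\R$ converge weakly to $\mu$, then every limit point of an agent's maximizers under $\mu_j$ is a maximizer under $\mu$.
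\item Let $O\ni h$ be an open set on which all priors have continuous positive densities, and let $\nu$ have compact support in $O$. There are releases $H_j\subseteq O$ such that $\pi_g|_{H_j}\to\nu_g$ weakly for every $g$. Each is a finite union of balls, one of them centered at $h$.
\end{enumerate}
In particular, if all maximizers of an agent under $\nu_g$ have positive (negative) height, then she is accepted (rejected) under $H_j$ for all large $j$.
\end{lemma}

\subsection{Eliciting the Features of an Agent}\label{sub:features}

By~\eqref{eq:curved}, an agent at depth $s$ pays about $|v|^2/(2r)$ to shift her landing point by a small vector $v$, where $r=s/\lambda_g$. We design a menu on the line from which her choice gives information about $r$.

Fix an integer $K\ge1$ and a number $\eta>0$. The \emph{sites} are the multiples of $2^{-K}$. Integers have \emph{level} $0$, and odd multiples of $2^{-k}$ have level $k$. Set $q=0$ on the integers, and for a site $v$ of level $k\ge1$ define
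\[
q(v)=\tfrac12\big(q(v-2^{-k})+q(v+2^{-k})\big)-\tfrac12k\eta\,4^{-k}.
\]
Let $v(u,r)$ be a site that maximizes $q(v)-(v-u)^2/(2r)$. Since $q$ has period $1$, we have $|v(u,r)-u|\le1/2$.

\begin{lemma}\label{lem:comb}
For each $r>0$, the site $v(u,r)$ is unique for all $u$ outside a discrete set. If $u$ is uniform on $[0,1]$ and $1\le k\le K$, then
\[
\Pr[v(u,r)\text{ has level at least }k]=\sum_{j=k}^K2^{k-1-j}(1-j\eta r)_+.
\]
If $K\eta r\ge1$, this differs from $(1-k\eta r)_+$ by at most $\eta r$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:comb}]
The chosen site minimizes $\Psi(v)-uv$, where $\Psi(v)=v^2/2-rq(v)$. Put $c_k=1-k\eta r$, and let $\Psi_k$ interpolate $\Psi$ linearly between the sites of level at most $k$. The slope of $\Psi_0$ jumps by $1$ at each integer. At a site of level $k$ we have $\Psi=\Psi_{k-1}-4^{-k}c_k/2$. Passing from $\Psi_{k-1}$ to $\Psi_k$ therefore creates a slope jump of $2^{-k}c_k$ at each new site, and reduces the jump at each old site by the same amount.

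Let $k_0\le K$ be the last level with $c_{k_0}>0$. The jump of $\Psi_{k_0}$ at a site of level $k\le k_0$ is $2^{-k}c_k-\sum_{k<j\le k_0}2^{-j}c_j$. It is positive because $c_j$ decreases. Thus $\Psi_{k_0}$ is convex. Also $\Psi\ge\Psi_{k_0}$ at every site, because $c_j\le0$ for $k_0<j\le K$. Unless $u$ is one of the slopes of $\Psi_{k_0}$, the unique minimizer is the site at which the slope jumps over $u$.

The probability of a set of levels is therefore the total jump at its sites in one period. One period has $2^{k-1}$ sites of level below $k$, and their jumps in $\Psi_{k-1}$ sum to $1$. Each level $j$ with $k\le j\le k_0$ reduces this sum by $2^{k-1-j}c_j$. This proves the formula. The last claim follows from $\sum_{i\ge0}2^{-i-1}=\sum_{i\ge0}i2^{-i-1}=1$.
\end{proof}

So $\eta$ times the level is nearly uniform on $[0,1/r]$. Offering the menu in each of the $n$ coordinates gives $n$ independent samples, and their maximum estimates $1/r$. For $u\in\R^n$, let $L(u,r)$ be the largest level among $v(u_1,r),\dots,v(u_n,r)$. If $u$ is uniform on $[0,1]^n$ and $K=\lceil\eta^{-2}\rceil$, then Lemma~\ref{lem:comb} gives
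\begin{equation}\label{eq:law}
\frac{\lambda_g}{\eta\,(L(u,s/\lambda_g)+1)}\ \longrightarrow\ \Xi s\qquad\text{in distribution as }\eta\to0.
\end{equation}

Next we build this menu at a small scale $\ell$, using only classifiers close to $h$. The \emph{landing point} of an agent $x=(y,-s)$ of group $g$ is
\[
z^*=(y^*,0),\qquad y_i^*=\ell\,v(y_i/\ell,\,s/\lambda_g).
\]

\begin{lemma}\label{lem:landing}
Fix $K$, $\eta$, compact sets $C_g\subset\Sigma_g$, a small open neighborhood $O$ of $h$, and $\eps>0$. There are measures $\nu^\ell$ of mass $O(\ell)$ with compact support in $O$, and numbers $\eps_\ell\to0$, with the following property for all small $\ell$. For every $g$, every $x\in C_g$ outside a set of volume $\eps$, and every $\lambda$ with $|\lambda-\lambda_g|\le\sqrt\ell$, the function
\[
F(z)=\int h_{a,b}(z)\,\rho_g(a,b)\,d\nu^\ell(a,b)-\lambda\|z-x\|
\]
satisfies:
\begin{enumerate}
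\item $z^*$ is the unique maximizer of $h+F$.
\item If $|v|,|\tau|\le\ell$, then $-\eps_\ell(|v|+|\tau|)\le F(z^*+(v,\tau))-F(z^*)+\lambda_g\tau\le\eps_\ell|\tau|$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:landing}]
Choose $R$ so that $|y_i|\le R-1$ on all the sets $C_g$. The pairs $(u,r)$ for which $v(u,r)$ is unique form an open set of full measure that is periodic in $u$. Choose a periodic subset $\mathcal G$ of it, compact modulo the period, and call an agent \emph{good} if $(y_i/\ell,s/\lambda_g)\in\mathcal G$ for every $i$. If $\mathcal G$ is large enough, the other agents of $C_g$ have volume at most $\eps$ for every $\ell\le1$.

\emph{Extending the menu.} Let $Q(v)=\max_w(q(w)-M|v-w|)$, where $w$ ranges over sites. For large $M$, this is an $M$-Lipschitz extension of $q$. We claim that there are $M$ and $\kappa\in(0,1]$ such that, for $(u,r)\in\mathcal G$, $v^*=v(u,r)$ and all real $v$,
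\begin{equation}\label{eq:sharp}
Q(v)-\frac{(v-u)^2}{2r}\le Q(v^*)-\frac{(v^*-u)^2}{2r}-\kappa|v-v^*|.
\end{equation}
Since $Q\le0$, this holds whenever $|v-u|$ exceeds a constant independent of $M$. For the remaining sites it holds with some $\kappa$, by uniqueness and compactness. For any remaining $v$, let $w$ attain the maximum in $Q(v)$. Then $|v-w|\le1/2$ by periodicity. If $M$ is large, replacing $v$ by $w$ raises the left side by at least $|v-w|$, and~\eqref{eq:sharp} follows from the case of sites.

\emph{The measure.} Let $\theta>0$. For each $i\le n$ and $\xi\in[-R,R]$, let $\nu^\ell$ give weight
\[
\ell\,Q'(\xi/\ell)_+\,d\xi\ \text{ to }\ \one[t\ge\theta(\xi-y_i)],\qquad
\ell\,Q'(\xi/\ell)_-\,d\xi\ \text{ to }\ \one[t\ge\theta(y_i-\xi)].
\]
Fix $\theta$, independently of $\ell$, so small that these classifiers lie in $O$ and satisfy $|\rho_g-1|\le\kappa/(4M)$. Let $P$ be the integral in the definition of $F$. The mass of $\nu^\ell$, the function $P$, and its Lipschitz constant are all $O(\ell)$. At height $0$ the two families are $\one[y_i\ge\xi]$ and $\one[y_i\le\xi]$. Thus $P(\cdot,0)$ is a sum of functions of single coordinates, and almost everywhere on $(-R,R)^n$,
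\begin{equation}\label{eq:slope}
|\partial_iP(y',0)-\ell\,Q'(y_i'/\ell)|\le\kappa\ell/4.
\end{equation}

\emph{The response of a good agent.} All estimates below are uniform in $x$ and $\lambda$. The value of $h+F$ at $(y,0)$ is at least $1-\lambda s$, which is bounded away from $0$. At negative heights it is at most $O(\ell)$. So a maximizer $(y',t)$ has $t\ge0$ and lies in a bounded region. There, Assumption~\ref{as:cost} and strict convexity give $\|(y'-y,s+t)\|\ge s+t+c|y'-y|^2$ for some $c>0$. Hence
\[
0\le F(y',t)-F(y,0)\le O(\ell)(|y'-y|+t)-\lambda t-\lambda c|y'-y|^2.
\]
All maximizers therefore lie in a cube of side $O(\ell)$ around $(y,0)$. We take this cube to contain the points in part~2 as well.

On the cube, \eqref{eq:curved} shows that all vertical slopes of $F$ are $-\lambda_g+o(1)$. So maximizers have height $0$. Put $u=y/\ell$ and $r=s/\lambda_g$. By~\eqref{eq:curved} and~\eqref{eq:slope}, for small $\ell$,
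\[
\Big|\ell^{-1}(\partial_iF)(\ell v,0)-Q'(v_i)+\frac{v_i-u_i}{r}\Big|\le\kappa/2
\]
almost everywhere on the cube's slice at height $0$. Integrating one coordinate at a time and using~\eqref{eq:sharp}, we get
\[
F(y',0)-F(z^*)\le-\frac{\kappa\ell}{2}\sum_i|y'_i-y_i^*|.
\]
This proves part~1. For part~2, first move sideways by $v$, which changes $F$ by an amount between $-O(\ell)|v|$ and $0$. Then move vertically by $\tau$.
\end{proof}

\subsection{Sorting the Groups at a Landing Point}\label{sub:groups}

Near a landing point, sideways moves are almost free, and vertical moves cost $\lambda_g$ per unit. We place $m$ wedges there, each formed by two halfspaces, and weight them so that group $g$ prefers the tip of wedge $g$. We can put each tip on either side of the boundary. In the next lemma, $(v,\tau)$ are magnified coordinates around a boundary point $(y,0)$. Note that $(a,-a\cdot y)$ is the classifier with slope $a$ whose boundary passes through that point.

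\begin{lemma}\label{lem:wedges}
Let $O$ be a small open neighborhood of $h$. Almost every $y_0\in\R^n$ has an open neighborhood $Y$ with the following property. For any signs $\tau_1,\dots,\tau_m\in\{-1,1\}$, there are finitely many triples $(a_i,b_i,\omega_i)$ with $\omega_i>0$, and points $v_1,\dots,v_m\in\R^n$, such that for all $y\in Y$:
\begin{enumerate}
\item The coordinates of each $a_i$ are linearly independent over $\mathbb Q$, and $(a_i,-a_i\cdot y)\in O$.
\item For each $g$, the function $\Gamma_g(v,\tau)=\sum_i\omega_i\,\rho_g(a_i,-a_i\cdot y)\,\one[\tau\ge a_i\cdot v+b_i]$ satisfies
\begin{equation}\label{eq:wedge}
\Gamma_g(v,\tau)-\lambda\tau\le\Gamma_g(v_g,\tau_g)-\lambda_g\tau_g-\lambda_g
\end{equation}
whenever $\tau\ge-1$, $\tau\tau_g\le0$ and $\lambda_g/2\le\lambda\le2\lambda_g$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:wedges}]
By Assumption~\ref{as:prior} and Fubini's theorem, for almost every $y_0$ and almost every small $a$, the numbers $\rho_g(a,-a\cdot y_0)$ are distinct. Fix such a pair, with $a$ small and its coordinates independent over $\mathbb Q$. Since $\rho_g(0,0)=1$, for some small $c\in(0,1)$ the ratios
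\[
r_g=\frac{\rho_g(a,-a\cdot y_0)}{\rho_g(-ca,\,ca\cdot y_0)}
\]
are also distinct. Number the groups so that $r_1<\dots<r_m$.

For $W>2/c$ and $1\le k\le m$, define the halfspaces
\[
A_k=\{\tau\ge\tau_k+(a\cdot v+kW)\},\qquad B_k=\{\tau\ge\tau_k-c(a\cdot v+kW)\}.
\]
They satisfy part~1 for $y$ near $y_0$. The $A_k$ strictly decrease with $k$, and the $B_k$ strictly increase. Every point therefore has a \emph{type} $(i,j)$, with $0\le i\le m$ and $1\le j\le m+1$, such that it lies in exactly $A_1,\dots,A_i$ and $B_j,\dots,B_m$. On $A_i\cap B_j$ we have
\begin{equation}\label{eq:height}
(1+c)\tau\ge c\tau_i+\tau_j+c(i-j)W.
\end{equation}
Choose $v_g$ with $a\cdot v_g=-gW$. The point $(v_g,\tau_g)$ then has type $(g,g)$.

For $\Lambda>0$, choose positive weights so that $A_1,\dots,A_i$ have total weight $2\Lambda r_i$ and $B_j,\dots,B_m$ have total weight $\Lambda(1+r_m^2-r_j^2)$, for $1\le i,j\le m$. At $y=y_0$, the value of $\Gamma_g$ on type $(k,k)$ is
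\[
\Lambda\,\rho_g(-ca,ca\cdot y_0)\,\big(1+r_m^2+r_g^2-(r_k-r_g)^2\big).
\]
A type with $i<j$ has strictly smaller value than some type $(k,k)$. So $(g,g)$ is the unique best type among those with $i\le j$. Choose $\Lambda$ large and $Y$ small so that it wins by at least $4\lambda_g$ for all $y\in Y$. These choices do not depend on $W$ or on the signs.

The right side of~\eqref{eq:wedge} is at least $\Gamma_g(v_g,\tau_g)-2\lambda_g$. We consider three cases for the type of $(v,\tau)$.
\begin{itemize}
\item \textbf{Case 1: $i>j$.} By~\eqref{eq:height}, $\tau\ge cW/2-1$. Since $\Gamma_g$ is bounded independently of $W$, \eqref{eq:wedge} holds for large $W$.
\item \textbf{Case 2: $i\le j$ and $(i,j)\ne(g,g)$.} Then $\Gamma_g(v,\tau)\le\Gamma_g(v_g,\tau_g)-4\lambda_g$ and $-\lambda\tau\le2\lambda_g$.
\item \textbf{Case 3: $i=j=g$.} By~\eqref{eq:height}, $\tau\ge\tau_g$. Together with $\tau\tau_g\le0$, this forces $\tau_g=-1$ and $\tau\ge0$. Then~\eqref{eq:wedge} reads $-\lambda\tau\le0$.\qedhere
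\end{itemize}
\end{proof}

\subsection{Constructing the Release}\label{sub:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}, sufficiency]
\emph{Step 1: Reduction to simple profiles.} Weak convergence of profiles is metrizable, so the implementable profiles form a closed set. We claim that it is enough to implement profiles of the form
\begin{equation}\label{eq:simple}
\alpha_g(y,-s)=\sum_{k=0}^K\chi_g(y,k)\Pr_{u\sim[0,1]^n}[L(u,s/\lambda_g)=k],
\end{equation}
where each $\chi_g(\cdot,k)$ is the indicator of a finite union of boxes. Indeed, in~\eqref{eq:char} we may take $\phi_g$ continuous, by approximation almost everywhere. By~\eqref{eq:law}, the profile is then a pointwise limit of profiles~\eqref{eq:simple} with $\chi_g(y,k)=\phi_g(y,-\lambda_g/(\eta(k+1)))$. Finally, every measurable function with values in $[0,1]$ is a weak limit of indicators of finite unions of boxes.

Rapidly oscillating periodic functions converge weakly to their means. So the profile~\eqref{eq:simple} is the weak limit, as $\ell\to0$, of
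\begin{equation}\label{eq:target}
(y,-s)\mapsto\chi_g\big(y,L(y/\ell,s/\lambda_g)\big).
\end{equation}
Fix compact sets $C_g\subset\Sigma_g$, a small open neighborhood $O$ of $h$, and $\eps>0$. It now suffices to find, for every small $\ell$, a release inside $O$ whose decisions agree with~\eqref{eq:target} on each $C_g$ outside a set of volume $4\eps$.

\emph{Step 2: The measure.} Choose a compact set $Y_0\subset\R^n$ of points to which Lemma~\ref{lem:wedges} applies. We can make it avoid the boundaries of all the boxes, while the agents of $C_g$ with $y\notin Y_0$ have volume at most $\eps$. Cover $Y_0$ by finitely many bounded neighborhoods $Y$ from that lemma, and fix the triples for each $Y$ and each choice of signs. This finite collection does not depend on $\ell$.

Take $\nu^\ell$ and $\eps_\ell$ from Lemma~\ref{lem:landing}. We take $\ell$ so small that $\eps_\ell(|v_g|+1)\le\lambda_g/2$ throughout the collection. Since $|y_i^*-y_i|\le\ell/2$, we may also assume that, whenever $y\in Y_0$, the point $y^*$ lies in one of the sets $Y$ and $\chi_g(y^*,\cdot)=\chi_g(y,\cdot)$.

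Consider the finitely many points $y^*$ of the lattice $\ell2^{-K}\mathbb Z^n$ that lie in one of the sets $Y$. For each, choose such a $Y$, let $k$ be the largest level among the coordinates of $y^*/\ell$, and take the triples for the signs $\tau_g=2\chi_g(y^*,k)-1$. For $\delta>0$, let $\nu$ be the sum of:
\begin{itemize}
\item weight $1$ on the \emph{floor} $\one[t\ge-\delta]$;
\item the measure $\nu^\ell$;
\item for each $y^*$ and each of its triples, weight $\delta\omega_i$ on $\one[t\ge a_i\cdot(y-y^*)+\delta b_i]$.
\end{itemize}
For small $\delta$, this measure has compact support in $O$.

\emph{Step 3: The agents' response.} Consider an agent of group $g$ with $y\in Y_0$ to whom Lemma~\ref{lem:landing} applies. Under $\nu_g$ she maximizes
\[
\int h_{a,b}(z)\rho_g\,d\nu-\lambda\|z-x\|,\qquad\text{where }\lambda=\lambda_g\int\rho_g\,d\nu.
\]
For small $\delta$ we have $|\lambda-\lambda_g|=O(\ell)\le\sqrt\ell$. As $\delta\to0$, her maximizers converge to $z^*$, by the first parts of Lemmas~\ref{lem:realize} and~\ref{lem:landing}. They pass the floor, since otherwise $z^*$ would be better.

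If $y^{**}\ne y^*$ is another lattice point, then $a_i\cdot(y^*-y^{**})\ne0$ by rational independence. So for small $\delta$, the classifiers attached to $y^{**}$ are constant on a fixed neighborhood of $z^*$. At a point $z^*+\delta(v,\tau)$ of this neighborhood with $\tau\ge-1$, the second part of Lemma~\ref{lem:landing} shows that her objective is
\[
\text{constant}+\delta\big(\Gamma_g(v,\tau)-\lambda_g\tau+\mathcal E+o(1)\big),\qquad-\eps_\ell(|v|+|\tau|)\le\mathcal E\le\eps_\ell|\tau|.
\]
The term $o(1)$ comes from the continuity of $\rho_g$ and is uniform in $(v,\tau)$.

If $\tau\tau_g\le0$, then by~\eqref{eq:wedge} the expression in parentheses is at most $\Gamma_g(v_g,\tau_g)-\lambda_g\tau_g-\lambda_g+o(1)$. At $(v_g,\tau_g)$ it is at least $\Gamma_g(v_g,\tau_g)-\lambda_g\tau_g-\lambda_g/2-o(1)$. So for small $\delta$, the height of every maximizer is nonzero and has the sign $\tau_g$. This is the decision prescribed by~\eqref{eq:target}.

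Fix $\delta$ so that this conclusion holds for all these agents except a set of volume $\eps$. Lemma~\ref{lem:realize} gives a release inside $O$ that makes the same decisions outside one more set of volume $\eps$.
\end{proof}

\section{The Learner's Optimization Problem}\label{sec:learner}

We now apply the characterization to accuracy and fairness. In this section the learner may use any release, precise or not.

\subsection{The Benchmark}

Let $U_g^{\max}$ be the accuracy obtained by labeling every reachable agent correctly and labeling all other agents by $h$:
\[
U_g^{\max}=1-\Pr_{x\sim D_g}[x\notin\Sigma_g\text{ and }h(x)\ne f_g(x)].
\]
This is an upper bound in both of the following cases. The first is the analogue of the assumption that \citet{cohen} make for thresholds. The second uses the class of linear classifiers in their Example~2.1.

\begin{lemma}\label{lem:benchmark}
Suppose that (a) $h(x)\le f_g(x)$ for all $x$, or (b) the norm is Euclidean and all classifiers in the hypothesis class have nonnegative weights. Then $U_g(H)\le U_g^{\max}$ for every release $H$.
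\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:benchmark}]
Agents deeper than $\Sigma_g$ are always rejected. In case (a), the benchmark counts errors only among them. In case (b), we show that agents with $h(x)=1$ remain accepted. A best response $z$ is the projection of $x$ onto the intersection of the halfspaces in the class that contain $z$. This intersection contains $z+e$, because all weights are nonnegative. Hence $(z-x)\cdot e\ge0$, and the height does not decrease.
\end{proof}

\subsection{A Tight Bound for Arbitrary Ground Truths}

Let $\Delta_g=\Pr_{x\sim D_g}[x\in\Sigma_g\text{ and }f_g(\tilde x)\ne f_g(x)]$ be the probability that blurring changes the label of a reachable agent.

\begin{theorem}\label{thm:rate}
\begin{enumerate}
\item For every $\eps>0$, there is a release $H$ of diameter at most $\eps$ such that $U_g(H)\ge U_g^{\max}-\Delta_g-\eps$ for all $g$.
\item Suppose $f_g$ changes value at most $J$ times on each line parallel to $e$, and the conditional density of the height given $y$ is at most $B$. Then $\Delta_g\le JB/(\lambda_gd)$.
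\item For every $d\ge2$, there is an instance with Euclidean cost, $h\le f$, $J=2$ and $B=\lambda=1$, in which $U(H)\le U^{\max}-1/(32d)$ for every prior and every release.
\end{enumerate}
\end{theorem}

For example, take Euclidean cost with $\lambda=1$, a Gaussian population with identity covariance, and a ground truth given by the sign of a polynomial of degree $J$. Then $\Delta\le J/(\sqrt{2\pi}\,d)$, whichever linear classifier has been deployed.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Part~1 is Theorem~\ref{thm:main} with $\phi_g=f_g$. For part~2, condition on $y$ and consider a change of value at depth $r>0$. The probability that an agent is reachable and satisfies $s\le r\le\Xi s$ is at most
\[
B\int_0^{\min(r,1/\lambda_g)}(s/r)^n\,ds\le\frac{B}{\lambda_gd}.
\]
Summing over the changes of value gives the bound.

For part~3, let $y$ be uniform on $[0,4n]^n$ and let the depth $s$ be independent and uniform on $(0,1)$. Let $f=0$ exactly when $0<s<1/2$. Then $U^{\max}=1$. Fix a release, and let $\alpha(s)$ be the fraction of agents at depth $s$ who are accepted.

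Put $s_1=1/2-u$ and $s_2=1/2+u$ with $0<u<1/(8n)$, so that $(s_1/s_2)^n\ge1/2$. At least half of the agents at depth $s_2$ have $y\in[1,4n-1]^n$. Since nobody travels farther than $1$, their paths stay over $[0,4n]^n$. Lemma~\ref{lem:contraction} with $\beta=0$ gives $\alpha(s_1)\ge\frac12(\alpha(s_2)-\frac12)$ for almost every $u$. The error rates at the two depths therefore sum to $\alpha(s_1)+1-\alpha(s_2)\ge1/4$. Integrating over $u$ gives total error at least $1/(32n)$.
\end{proof}

\subsection{A Closed-form Optimum for Monotone Ground Truths}

A precise release brings every reachable agent to the boundary. A release that leaves the intercept uncertain can persuade some of them to stay where they are. If qualification increases in the direction $e$, this removes the loss altogether.

\begin{theorem}\label{thm:monotone}
Consider one group with $\lambda=1$. Suppose $f(y,t)$ is nondecreasing in $t$, and the prior has a continuous positive density near the segment $\{(0,b):-1\le b\le0\}$. Then $\sup_HU(H)\ge U^{\max}$ for every $d\ge2$, with equality in both cases of Lemma~\ref{lem:benchmark}.
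\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Almost everywhere on $\Sigma$ we have $f(y,-s)=\one[s<c_0(y)]$ for a measurable cutoff $c_0$. On any ball, $c_0$ is a limit almost everywhere of polynomials. So fix a polynomial $c(y)$, a large $R$ and a small $\sigma>0$. It suffices to implement $\one[s<c(y)]$, with arbitrarily small error, for agents with $|y|\le R$ and $0<s<1-2\sigma$, while keeping agents of positive height accepted.

Let $G(y,t)=(t-\sigma)(t+c(y))$. As $a$ ranges over a neighborhood of $0$, the powers $(t-a\cdot y)^k$ span the homogeneous polynomials of degree $k$, because their derivatives in $a$ give all monomials. We can thus write $G=\sum_{i=1}^NG_i(t-a_i\cdot y)$ with univariate polynomials $G_i$ and $|a_i|\le\sigma/(2R)$. By adding zero terms, we may assume $\sum_ia_i=0$.

Choose $M$ with $G_i'+M\ge0$ on $I=[-1+\sigma,2\sigma]$. For small $\kappa\ge0$, let the belief $\mu_\kappa$ give:
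\begin{itemize}
\item weight $\kappa(G_i'(b)+M)\,db$ to $(a_i,b)$, for each $i$ and $b\in I$;
\item weight $(1-\kappa MN)\,db$ to $(0,b)$, for $-1+2\sigma\le b\le\sigma$;
\item the remaining weight to $(0,-1+2\sigma)$.
\end{itemize}
For $|y|\le2R$ and $-1+2\sigma\le t\le\sigma$, its acceptance probability is $p_\kappa+t+\kappa G(y,t)$, where $p_\kappa$ is a constant. Above height $\sigma$, its vertical slope is $O(\kappa)$.

Under $\mu_0$, the maximizers of an agent $x=(y,-s)$ as above form the vertical segment from $x$ to $(y,\sigma)$. Under $\mu_\kappa$, her utility at a point $(y',t)$ near this segment is at most $p_\kappa-s+\kappa G(y',\min(t,\sigma))$, with equality on the segment. By Lemma~\ref{lem:realize}, every limit point of her maximizers as $\kappa\to0$ lies on the segment, and so it maximizes $G$ there.

Now $G$ is strictly convex in $t$, with $G(y,\sigma)=0$ and $G(y,-s)=(s+\sigma)(s-c(y))$. The limit is therefore $(y,\sigma)$ if $s<c(y)$, and $x$ if $s>c(y)$. An agent of positive height has only maximizers of positive height under $\mu_0$, and hence also for small $\kappa$. We conclude by fixing a small $\kappa$ and applying Lemma~\ref{lem:realize} to $d\nu=d\mu_\kappa/\rho$.
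\end{proof}

\subsection{An Efficient Algorithm for Small Circuits}

The releases above may be very complicated, and their incentives may be very weak. For natural instances in high dimension, both can be controlled polynomially. Call a point a \emph{$\gamma$-best response} if its utility is within $\gamma$ of the optimum. We count arithmetic operations on real numbers.

\begin{theorem}\label{thm:efficient}
There is an absolute constant $C$ with the following property. Consider one group with Euclidean cost and $\lambda=1$, a Gaussian population with identity covariance, and a prior with a continuous positive density on the space of all halfspaces. Let $f$ be given by a Boolean circuit with at most $k$ gates of fan-in two, applied to $k$ linear classifiers. Let $0<\eps<1/2$ and $d\ge(k/\eps)^C$.

In time $\poly(d)$, one can compute a weighted list of at most $(k/\eps)^C$ classifiers with the following guarantee. Let $H$ consist of sufficiently small balls around them, with prior masses proportional to the weights, and a much smaller ball around $h$. Then the learner's accuracy is at least $U^{\max}-\eps$, even if agents choose arbitrary $(\eps/k)^C$-best responses.
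\end{theorem}

The proof is in Appendix~\ref{app:b}. It uses Lemma~\ref{lem:comb} with a single level, and rewards each agent for evaluating the circuit on her own features.

\subsection{Fairness for Groups with Different Priors}

The \emph{confusion matrix} of a group is the joint law of the true label and the decision. It determines the group's accuracy, acceptance rate, false positive rate and false negative rate.

\begin{theorem}\label{thm:fair}
Let $\eps>0$.
\begin{enumerate}
\item Take any randomized rule that sees the group and the true features, and agrees with $h$ outside $\Sigma_g$. One release of diameter at most $\eps$ matches its confusion matrix on every group $g$, within total variation distance $\Delta_g+\eps$.
\item For any set $S$ of groups, one release of diameter at most $\eps$ accepts the reachable agents of the groups in $S$ and rejects those of the other groups, except for a mass $\eps$ of each group.
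\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Let $\beta_{g,j}$ be the fraction of reachable agents of group $g$ with label $j$ that the rule accepts. Replacing the rule on $\Sigma_g$ by $\phi_g(x)=\beta_{g,f_g(x)}$ preserves its confusion matrix. Moreover, $\phi_g(\tilde x)=\phi_g(x)$ unless $f_g(\tilde x)\ne f_g(x)$. Part~1 now follows from Theorem~\ref{thm:main}. For part~2, use the constant rules $\phi_g=\one[g\in S]$.
\end{proof}

In case (b) of Lemma~\ref{lem:benchmark}, no belief changes any decision outside $\Sigma_g$. Part~1 then describes the whole trade-off between accuracy and group fairness, up to $\Delta_g$. Even a separate private message to each agent could not do more. Part~2 has no loss in any dimension $d\ge2$. It applies to groups with identical features, labels and costs, however close their priors are.

\section*{Conclusion}

We determined what precise and truthful information release can implement for linear classifiers. In high dimension, it gives the learner almost full control over the reachable agents. The learner can use this control to correct a poor classifier or to equalize groups. It can also use it to discriminate, while the classifier is blind to groups and the message is public and true.

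These results depend on agents taking the release at face value, as they do in the model of \citet{cohen}. A precise release leaves each reachable agent almost certain that she will pass, and she does not consider that it was designed around the deployed classifier. If she overshot by a fixed amount, every sufficiently precise release would give her the same decision as full disclosure. It remains open what can be implemented against skeptical agents, by convex releases, or for groups that share a prior but differ in cost. The answers would show which rules on the form of a disclosure limit the learner's power.

\begin{thebibliography}{99}

\bibitem[Alonso and C\^amara(2016)]{alonso}
R.~Alonso and O.~C\^amara. Bayesian persuasion with heterogeneous priors. \emph{Journal of Economic Theory}, 165, 2016.

\bibitem[Bechavod et~al.(2022)]{bechavod}
Y.~Bechavod, C.~Podimata, Z.~S. Wu, and J.~Ziani. Information discrepancy in strategic learning. In \emph{ICML}, 2022.

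\bibitem[Bianchini and Gloyer(2010)]{bianchini}
S.~Bianchini and M.~Gloyer. On the Euler--Lagrange equation for a variational problem: the general case II. \emph{Mathematische Zeitschrift}, 265, 2010.

\bibitem[Brier(1950)]{brier}
G.~W. Brier. Verification of forecasts expressed in terms of probability. \emph{Monthly Weather Review}, 78, 1950.

\bibitem[Br\"uckner and Scheffer(2011)]{bruckner}
M.~Br\"uckner and T.~Scheffer. Stackelberg games for adversarial prediction problems. In \emph{KDD}, 2011.

\bibitem[Caravenna(2011)]{caravenna}
L.~Caravenna. A proof of Sudakov theorem with strictly convex norms. \emph{Mathematische Zeitschrift}, 268, 2011.

\bibitem[Cohen et~al.(2024)]{cohen}
L.~Cohen, S.~Sharifi-Malvajerdi, K.~Stangl, A.~Vakilian, and J.~Ziani. Bayesian strategic classification. arXiv:2402.08758, 2024.

\bibitem[Diaconis and Zabell(1982)]{diaconis}
P.~Diaconis and S.~L. Zabell. Updating subjective probability. \emph{Journal of the American Statistical Association}, 77, 1982.

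\bibitem[Ghalme et~al.(2021)]{ghalme}
G.~Ghalme, V.~Nair, I.~Eilat, I.~Talgam-Cohen, and N.~Rosenfeld. Strategic classification in the dark. In \emph{ICML}, 2021.

\bibitem[Hardt et~al.(2016)]{hardt}
M.~Hardt, N.~Megiddo, C.~Papadimitriou, and M.~Wootters. Strategic classification. In \emph{ITCS}, 2016.

\bibitem[Harris et~al.(2022)]{harris}
K.~Harris, V.~Chen, J.~S. Kim, A.~Talwalkar, H.~Heidari, and Z.~S. Wu. Bayesian persuasion for algorithmic recourse. In \emph{NeurIPS}, 2022.

\bibitem[Hikri and Rosenfeld(2026)]{hikri}
I.~Hikri and N.~Rosenfeld. Ambiguous strategic classification. arXiv:2606.10137, 2026.

\bibitem[Hu et~al.(2019)]{hu}
L.~Hu, N.~Immorlica, and J.~W. Vaughan. The disparate effects of strategic manipulation. In \emph{FAT*}, 2019.

\bibitem[Jagadeesan et~al.(2021)]{jagadeesan}
M.~Jagadeesan, C.~Mendler-D\"unner, and M.~Hardt. Alternative microfoundations for strategic classification. In \emph{ICML}, 2021.

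\bibitem[Kamenica and Gentzkow(2011)]{kamenica}
E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101, 2011.

\bibitem[Lin and Pinkus(1993)]{lin}
V.~Ya. Lin and A.~Pinkus. Fundamentality of ridge functions. \emph{Journal of Approximation Theory}, 75, 1993.

\bibitem[Milli et~al.(2019)]{milli}
S.~Milli, J.~Miller, A.~D. Dragan, and M.~Hardt. The social cost of strategic classification. In \emph{FAT*}, 2019.

\bibitem[Mussa and Rosen(1978)]{mussa}
M.~Mussa and S.~Rosen. Monopoly and product quality. \emph{Journal of Economic Theory}, 18, 1978.

\bibitem[Takagi(1903)]{takagi}
T.~Takagi. A simple example of the continuous function without derivative. \emph{Proceedings of the Physico-Mathematical Society of Japan}, 1, 1903.

\end{thebibliography}

\appendix

\section{Missing Proofs of Section~\ref{sec:main}}\label{app:a}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
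Let $p_j$ and $p$ be the acceptance probabilities under $\mu_j$ and $\mu$, and let $u_j$ and $u$ be the agent's utilities. The Prokhorov distance from $\mu_j$ to $\mu$ tends to $0$. Moving $(a,b)$ by $\delta$ changes $a\cdot y+b$ by at most $\delta(1+|y|)$. So on any bounded set there are $\delta_j\to0$ with
\[
p(z-\delta_je)-\delta_j\le p_j(z)\le p(z+\delta_je)+\delta_j.
\]
If $z_j$ maximizes $u_j$ and $\bar z$ maximizes $u$, then
\[
u(z_j+\delta_je)\ge u_j(z_j)-o(1)\ge u_j(\bar z+\delta_je)-o(1)\ge u(\bar z)-o(1).
\]
Part~1 follows because $u$ is upper semicontinuous.

For part~2, approximate $\nu$ weakly by finitely supported measures on its support. By a diagonal argument, we may assume that $\nu$ itself consists of finitely many atoms, with weights $\omega_i$. Let $H_j$ be the union of a ball of volume $\omega_i/j$ around each atom and a ball of volume $1/j^2$ around $h$. For large $j$ it lies in $O$, and the continuity of the densities gives $\pi_g|_{H_j}\to\nu_g$ for every $g$. The final claim follows from part~1, since an agent's maximizers lie in a bounded set.
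\end{proof}

\section{Missing Proofs of Section~\ref{sec:learner}}\label{app:b}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
It is enough to lose $O(\eps)$ in accuracy. Below, $\poly$ denotes a quantity bounded by a fixed power of $k/\eps$, independently of the scale $\ell$. We take $1/\ell$ to be a sufficiently large fixed power of $k/\eps$. Choose orthonormal coordinates $y$, centered at the mean, so that $f$ depends only on $t,y_1,\dots,y_k$.

\emph{Step 1: A circuit that reads the landing point.} Discard the agents within $\eps$ of height $0$ or height $-1$, those within $\eps/k$ of one of the $k$ hyperplanes defining $f$, and those with $|y_i|>k/\eps$ for some $i\le k$. Their mass is $O(\eps)$.

Use the menu of Lemma~\ref{lem:comb} with $K=\eta=1$. Its sites are $j/2$ for integers $j$, with reward $0$ for even $j$ and $-1/8$ for odd $j$. For a reachable agent, let $j_i=2v(y_i/\ell,s)$. The numbers $y_i/\ell$ modulo $1$ are independent of each other and of $s$, and each is within $O(\ell)$ of uniform in total variation. So $j_i$ is odd with probability $(1-s)/2+O(\ell)$. By Hoeffding's inequality, the parities of $\poly$ many indices estimate $s$ within $\eps/(10k^2)$, except with probability $\eps$. Also, $|\ell j_i/2-y_i|\le\ell/2$.

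Evaluating the $k$ linear forms on these estimates, with $O(\log(k/\eps))$ digits, gives their correct signs. Hence a circuit with $N=\poly$ gates computes $f(x)$ for all reachable agents except a mass $O(\eps)$. Each input gate is a Boolean function of one index $j_i$ with $i\le N$, and the other gates have fan-in at most two. We choose $C$ so that $N\le n$.

Discard also the agents for whom, for some $i\le N$, either $|y_i|>N/\eps$ or the best site in the menu beats the second best by less than $\eps/N$. The two best sites lie within distance $2$ of $u=y_i/\ell$, and the difference between the values of any two sites is affine in $u$ with slope at least $1/2$ in absolute value. So this discards a further mass $O(\eps)$.

\emph{Step 2: The list.} A \emph{slab around $w\cdot z=b$} is the set $|w\cdot z-b|\le\ell^{18}$. Its indicator is the sum of two linear classifiers minus $1$. To give weight to a slab means to give that weight to both classifiers.

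For each $i\le N$ and each integer $j$ with $|\ell j/2|\le N/\eps+1$, mark the two \emph{positions} $\ell j/2$ and $\ell j/2+\ell^5$ on coordinate $y_i$. They have \emph{index} $j$ and \emph{bits} $0$ and $1$. On the height coordinate, mark the positions $\pm\ell^5$. The bit of coordinate $i$ will hold the value of gate $i$. We impose $N+1$ \emph{conditions}: each gate is computed correctly from its inputs, and the height is positive exactly when the output gate is $1$. Each condition concerns the positions of at most three coordinates. The list gives:
\begin{itemize}
\item weight $1$ to the floor $\one[t\ge-2\ell^5]$;
\item weight $\ell^2(1/\eps-(j\bmod2)/8)$ to the slab around each position with index $j$, and weight $\ell^2$ to the slab around each of the two heights;
\item for each condition and each combination of positions that satisfies it, weight $\ell^4$ to the slab around that combination's value of the linear form with coefficients $1,\ell^6,\ell^{12}$ on the coordinates concerned.
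\end{itemize}
This linear form separates distinct combinations by at least $\ell^{17}$. So the slabs belonging to one coordinate, or to one condition, are disjoint. The list has $\poly/\ell^3$ entries and total weight $Z=1+\poly\cdot\ell$. The total weight of the slabs containing any one point is at most $\poly\cdot\ell^2$.

\emph{Step 3: The agents' response.} Up to a constant, $Z$ times the utility of $z=(y',t)$ is the floor indicator, plus the weight of the slabs containing $z$, minus $Z\|z-x\|$. Let $z$ be an $(\ell^4/4)$-best response of an agent who was not discarded. If she is outside $\Sigma$, crossing the boundary of $h$ loses at least $\eps-\poly\cdot\ell^2$ compared with staying, so she receives the label $h(x)$.

If she is in $\Sigma$, comparison with $(y,0)$ shows that $z$ passes the floor and that $\|z-x\|\le s+\poly\cdot\ell^2$. Thus $|t|$ and $|y'-y|^2$ are at most $\poly\cdot\ell^2$, and
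\[
Z\|z-x\|=Zs+t+\frac{|y'-y|^2}{2s}\pm\poly\cdot\ell^3.
\]
Up to $\poly\cdot\ell^3$, her objective is now a sum of one term for each coordinate. For $i\le N$, choosing $y_i'$ outside the two slabs with index $j_i$ loses at least $\ell^2\eps/(2N)$ in its term. Choosing $t$ outside its two slabs loses at least $\ell^2/2$. Both losses exceed the error, so $z$ lies in slabs with the indices $j_1,\dots,j_N$ and in one of the height slabs.

Moving these coordinates of $z$ to the exact positions that satisfy all conditions costs at most $\poly\cdot\ell^5$, and collects one slab for every condition. If the positions of $z$ violated a condition, $z$ would miss all slabs of that condition, and this move would gain $\ell^4-\poly\cdot\ell^5>Z\ell^4/4$. So all conditions hold at $z$, and $h(z)=f(x)$.

Finally, discard a further mass $\eps$ so that all agents lie in a bounded set. Choose the balls so small that, on the region accessible to these agents, each boundary moves by less than $\ell^{18}/4$. Give the ball around $h$ posterior mass below $\ell^5$. Every slab still contains its central hyperplane on this region and is at most twice as wide, so all the comparisons above remain valid.
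\end{proof}

\end{document}
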